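# Forward Contracting Under Uncertainty Without a Price Conjecture: A Sharp Hazard-Rate Threshold

Claude

*Autonomous unpublished manuscript*

We study the two-node game in which $n\ge2$ uncapacitated firms with linear-quadratic costs sell forward and then compete in a Cournot spot market with random linear demand. Shanbhag, Infanger, and Glynn (2011) obtained a local equilibrium for a variant of this game that is constrained by a conjectured forward price. We remove the conjecture and allow arbitrary deviations.

With deterministic costs and a demand density, a global pure equilibrium exists whenever the hazard rate of demand never exceeds its subsequent averages by more than the factor $4n^2/(n-1)^2$. This covers every log-concave density, and the factor is best possible for each $n$. If the costs are also linear, the equilibrium outcome is unique, and a scalar bisection scheme converges to it from any starting point.

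With finitely many scenarios, an equilibrium can fail to exist. However, for any law of demand and costs with finite second moments, there are forward positions at which no firm can raise its profit by more than the fraction $(n-1)^2/(4n(n+1))$.

*Subject classifications:* Nash equilibrium; complementarity; stochastic programming; forward markets.

## 1. Introduction

Restructured electricity markets usually settle twice. Generators first take financial positions and then produce once demand is known. The standard model of this sequence is due to Allaz (1992) and Allaz and Vila (1993). When a generator may shut down in some realizations, the spot equilibrium solves a complementarity problem, and expected profit need not be concave in the forward position. The forward market is then a stochastic equilibrium problem with complementarity constraints. This paper addresses two questions. First, when does this problem have a global equilibrium? Second, can the equilibrium be computed from an arbitrary starting point?

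For deterministic demand, Su (2007) proved existence with any number of firms and nonidentical linear costs. Under uncertainty, Zhang et al. (2010) derived monotonicity and convexity properties of the spot quantities and gave sufficient conditions for local and global equilibria. DeMiguel and Xu (2009) treated a related stochastic game in which leaders and followers are different firms. For general multi-leader games, equilibria can fail to exist (Pang and Fukushima 2005). Kulkarni and Shanbhag (2014, 2015) recover existence through shared constraints or potential structure. The algorithms of Cui and Shanbhag (2023) require convex implicit player problems, together with monotonicity or a potential.

Our starting point is Theorem 10 of Shanbhag et al. (2011), which concerns linear costs and finitely many scenarios. These authors add to each firm's problem the requirement that a conjectured affine forward price equal the expected spot price. They prove that the constrained game has a local Nash equilibrium, by showing that each firm's feasible set is then a single point. Their theorem therefore leaves open whether a firm would gain from changing its position in the original game. To our knowledge, no condition on a nondegenerate demand law alone has been shown to give an equilibrium of that game for all cost vectors.

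Our results are as follows. Throughout, we work in the two-node model without capacity limits, the data have finite second moments, and
$$\kappa_n:=\frac{4n^2}{(n-1)^2}>4,\qquad \varepsilon_n:=\frac{(n-1)^2}{4n(n+1)}<\frac14 .$$

1. Suppose costs are deterministic and linear-quadratic, and demand has a density satisfying the hazard-rate condition of §3.1 with constant $\kappa_n$. Then the original game has a global equilibrium (Theorem 9). With any larger constant, even a local equilibrium can fail to exist (Theorem 14).

2. For deterministic linear costs and any demand density, there is at most one equilibrium outcome. A globally convergent scheme computes the only candidate and certifies its error (Theorem 13).

3. For arbitrary random demand and costs, which includes every instance of Theorem 10 of Shanbhag et al., the original game has a global $(1+\varepsilon_n)$-approximate equilibrium (Theorem 17). Exact existence is false in this generality, even for two identical firms and two scenarios (Proposition 15).

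Several ingredients have precedents. Eliminating the spot market through its piecewise smooth solution is standard in the work cited above. Caplin and Nalebuff (1991) use distributional shape conditions to obtain quasiconcave profits. Hazard-type conditions appear in one-stage Cournot models in Lagerlöf (2006) and Leonardos and Melolidakis (2020). Our algorithm borrows the reduction to one aggregate from Cournot theory (Szidarovszky and Yakowitz 1977), and the idea of shooting downward from high demand from supply function models (Holmberg 2009).

Section 2 sets up the model, and §3 proves existence. Section 4 treats uniqueness and computation. Section 5 gives the counterexamples, §6 considers general data, and §7 concludes.

## 2. The Spot-Forward Model

There are $n\ge2$ firms. Firm $i$ takes a forward position $f_i\in\mathbb R$. After the data $(a,c,d)$ are realized, it generates $g_i\ge0$ at cost $c_ig_i+\frac12d_ig_i^2$, where $d_i\ge0$. The spot price is $p=a-\sum_jg_j$. We assume $\mathbb E(a^2+\|c\|^2)<\infty$. We write $u^\pm=\max(\pm u,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$.

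**Table 1.** Derived quantities.

| Symbol | Definition |
|---|---|
| $s_i$ | $c_i-f_i$, the price above which firm $i$ produces |
| $\beta_i$ | $1/(1+d_i)$ |
| $\gamma_i$ | $1+d_i/2$ |
| $\tau$ | $1/(n+1)$, so that $\kappa_n=4(1-\tau)^2/(1-2\tau)^2$ |

### 2.1. Equilibrium in the Spot Market

In the spot market, firm $i$ maximizes $p(g_i-f_i)$ less its cost. These problems are concave, and their optimality conditions are
$$0\le g_i\ \perp\ (1+d_i)g_i-p+s_i\ge0,\qquad i=1,\dots,n.$$
Equivalently,
$$g_i=\beta_i(p-s_i)^+,\qquad p+\sum_j\beta_j(p-s_j)^+=a. \tag{1}$$
The left side of the last equation is an increasing bijection in $p$, so the spot equilibrium exists and is unique.

### 2.2. Nash-Stackelberg Equilibria (NSE)

The forward price equals $\mathbb Ep$, so the expected profit of firm $i$ is
$$\pi_i(f)=\mathbb E\big[(p-c_i)g_i-\tfrac12d_ig_i^2\big].$$

**Definition 1 (Forward-Market Game).** In the game $\mathcal G_{For}$, firm $i$ chooses $f_i\in\mathbb R$ and receives $\pi_i(f)$. A profile $f$ is an *NSE* if each $f_i$ is a global maximizer of $\pi_i(\cdot,f^{-i})$. It is a *local NSE* if each $f_i$ is a local maximizer.

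The conjectured game of Shanbhag et al. (2011) adds the constraint $a^f-\sum_if_i=\mathbb Ep$ for a given intercept $a^f$. Every profile satisfies this constraint for one value of $a^f$. Hence an NSE is also an equilibrium of the conjectured game for that value.

Our first lemma puts the profit in each realization into a normal form.

**Lemma 2.** *Fix $i$, $f^{-i}$, and $(c,d)$. Write $v$ for $f_i$ and $x$ for the realized intercept. There is a continuous piecewise affine function $y(x,v)$ such that $g_i=y^+/\gamma_i$ and the realized profit is $\psi/\gamma_i$, where*
$$\psi=y^+(y-v).$$
*The kinks of $y$ lie on finitely many lines $x=z_k+\beta_iv$. Off these lines, $t:=1-\partial_vy$ is a nonincreasing step function of $x-\beta_iv$, and*
$$\tau\le t\le\tfrac12,\qquad 0<\partial_xy\le t. \tag{2}$$
*In particular, $y$ is concave in $v$. If $d=0$ and $y>0$, then $t=1/(m+1)$, where $m$ firms produce.*

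**Proof.** Let $\beta=\beta_i$, and let $q$ solve
$$q+\beta(q-s_i)+\sum_{j\ne i}\beta_j(q-s_j)^+=x.$$
Then $q$ is an increasing piecewise affine function of $x-\beta v$. Comparison with (1) shows that $p=q$ if $q\ge s_i$, and that $p<s_i$ otherwise.

Set $y=\frac12(1+\beta)(q-s_i)$. Since $\gamma_i\beta=\frac12(1+\beta)$, we have $g_i=y^+/\gamma_i$. If $g_i>0$, then $p-c_i=(1+d_i)g_i-v$, so the profit is $\gamma_ig_i^2-vg_i=\psi/\gamma_i$.

With $B=\sum_{j\ne i}\beta_j\mathbf 1\{q>s_j\}$, differentiation gives
$$t=\frac12-\frac{\beta B}{2(1+\beta+B)},\qquad \partial_xy=\frac12-\frac{B}{2(1+\beta+B)}.$$
The ratio $\beta B/(1+\beta+B)$ is nondecreasing in $\beta\le1$ and in $B\le n-1$. The remaining claims follow. □

Off the kink lines and the set $\{y=0\}$, the derivative of $\psi$ in $v$ is
$$\varphi=\mathbf 1\{y>0\}\big[(1-2t)y-(1-t)v\big]=\mathbf 1\{y>0\}\big[y-v+t(v-2y)\big]. \tag{3}$$
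When an increase in $v$ drives a rival out, $t$ jumps up. If $0<y<v/2$ at that point, marginal profit jumps up as well. For $v\ge0$, these jumps are the only source of nonconcavity.

### 2.3. Stationary Points

Call the data *diffuse* if $a$ has a density conditionally on $(c,d)$. In that case the exceptional sets for (3) have probability zero at each $f$. Moreover, $q$ is a convex combination of $x,s_1,\dots,s_n$, so $|y|\le|x|+2\max_j|s_j|$. By dominated convergence,
$$\Phi_i(f):=\frac{\partial\pi_i}{\partial f_i}(f)=\mathbb E[\varphi/\gamma_i]$$
exists and is continuous in $f$.

**Definition 3.** A firm is *idle* at $f$ if its output is almost surely zero. For diffuse data, $f$ is a *stationary point* if $f\ge0$, $\Phi(f)=0$, and every idle firm has position zero.

**Lemma 4.**

(a) *For any data and any $v<0$, we have $\pi_i(v,f^{-i})\le\pi_i(0,f^{-i})$. The inequality is strict unless firm $i$ is idle at $(0,f^{-i})$.*

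(b) *For diffuse data, a local NSE without idle firms is stationary. Resetting the idle firms' positions to zero in any NSE gives a stationary point with almost surely the same price and outputs.*

(c) *For diffuse data, a stationary point exists. Moreover, given any $(a,c,d)$, there is a box $[0,M]^n$ that contains a stationary point of every diffuse instance $(a+\xi,c,d)$ with $0\le\xi\le1$.*

**Proof.** (a) For $v<0$, (3) gives $\varphi\ge0$, with strict inequality where $y>0$. Integrate from $v$ to $0$ and take expectations.

(b) At a local NSE we have $\Phi=0$. A firm that is not idle has $\Phi_i>0$ if $f_i<0$, so its position is nonnegative. This proves the first claim.

At an NSE, every idle firm satisfies $p\le c_i$ almost surely. If $f_i\ge0$, this follows from $p\le s_i$. If $f_i<0$, then by (a) the firm is also idle at position zero, where the price is the same and $s_i=c_i$. Hence the reset leaves the solution of (1) unchanged. It also leaves $\Phi$ unchanged, because almost surely a producing firm's $\varphi$ is determined by the costs, its position, its output, and the set of producing rivals.

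(c) Let $f\in[0,M]^n$ with $f_i=M$. Then $s_i-s_j\le c_i-c_j$ for all $j$. By (1), firm $i$ produces whenever
$$W_i:=c_i-a+\sum_j(c_i-c_j)^+<M.$$
When it produces, $y-v\le p-c_i\le a-c_i$ and $\varphi=(1-2t)(y-v)-tM$. Allowing for the perturbation $\xi$, we obtain
$$\Phi_i(f)\le1+\mathbb E(a-c_i)^+-\tau M\,\mathbb E[1/\gamma_i;\,W_i<M].$$
Choose $M$ so that this is negative for every $i$.

By Brouwer's theorem, the projection of $f+\Phi(f)$ onto $[0,M]^n$ has a fixed point. No coordinate of this point equals $M$, and $\Phi_i\ge0$ when $f_i=0$. Thus $\Phi=0$ there. Since $f\ge0$, the idle positions can be reset as in (b). □

## 3. Existence of Nash-Stackelberg Equilibria

In this section, $(c,d)$ is deterministic and $a$ has a density $h$. A shock common to all the $c_i$ can be absorbed into $a$, because adding the same amount to $a,c_1,\dots,c_n$ changes neither outputs nor profits.

### 3.1. A Hazard-Rate Condition

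Let $S(x)=\mathbb P(a>x)$ and $\bar a=\sup\{x:S(x)>0\}$, and take $h=0$ on $[\bar a,\infty)$. The hazard rate is $\lambda=h/S$ on $(-\infty,\bar a)$.

**Definition 5.** Demand satisfies $(\mathrm H_\kappa)$ if, for some version of $h$,
$$\lambda(x)\int_x^zS(u)\,du\le\kappa\int_x^zh(u)\,du\qquad\text{for all }x<\bar a\text{ and }x<z\le\infty. \tag{4}$$

Since $h=\lambda S$, this says that $\lambda(x)$ is at most $\kappa$ times the $S$-weighted average of $\lambda$ over any interval starting at $x$.

**Lemma 6.**

(a) *If $\lambda(x)\le\kappa\lambda(u)$ whenever $x<u<\bar a$, then $(\mathrm H_\kappa)$ holds.*

(b) *If $S^{-1/\alpha}$ is convex on $(-\infty,\bar a)$ for some $\alpha>1$, then $(\mathrm H_\kappa)$ holds with $\kappa=\alpha/(\alpha-1)$.*

**Proof.** For (a), multiply by $S(u)$ and integrate. For (b), let $V=S^{-1/\alpha}$, with right derivative $V'$, and take $\lambda=\alpha V'/V$. Both $V$ and $V'$ are nondecreasing. For $z<\bar a$,
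$$\lambda(x)\int_x^zS\le\frac{\alpha}{V(x)}\int_x^zV^{-\alpha}V'=\frac{\alpha}{\alpha-1}\Big(S(x)-\frac{V(z)}{V(x)}S(z)\Big)\le\frac{\alpha}{\alpha-1}\int_x^zh.$$
The case $z\ge\bar a$ follows by taking limits. □

A log-concave density has a nondecreasing hazard rate (Bagnoli and Bergstrom 2005), so it satisfies $(\mathrm H_1)$. Examples are the normal, truncated normal, uniform, and exponential laws. By (b), every Pareto law with finite variance satisfies $(\mathrm H_2)$.

### 3.2. Stationary Points and NSEs

Fix $i$ and $f^{-i}$, and let
$$\Psi(v)=\mathbb E\varphi(a,v)=\gamma_i\Phi_i(v,f^{-i}).$$
Let $x_0=x_0(v)$ be the zero of $y(\cdot,v)$. For $k\ge1$, let $x_k=z_k+\beta_iv$, and let $\Delta_k>0$ be the drop in $t$ as $x$ passes $x_k$.

**Lemma 7.** *The function $\Psi$ is locally absolutely continuous, and for almost every $v$,*
$$\begin{aligned}\Psi'(v)={}&-2\,\mathbb E[t(1-t);\,a>x_0]+\beta_i\sum_{k:\,x_k>x_0}\Delta_k\big(v-2y(x_k,v)\big)h(x_k)\\&+x_0'(v)\big(1-t(x_0,v)\big)\,v\,h(x_0).\end{aligned} \tag{5}$$
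*The formula holds at every $v$ for which $x_0$ differs from all the $x_k$ and $h$ is continuous at all these points. For $v\ge0$, the last term is nonpositive.*

**Proof.** By (2), $x_0(v)$ is piecewise affine and strictly decreasing. Each $x_k(v)$ is strictly increasing, so it meets $x_0(v)$ only once. Between these meetings, $\Psi$ is a finite sum of integrals of $\varphi h$. In each integral, $\varphi$ is affine in $(x,v)$, and the finite limits are nonconstant affine functions of $v$. Since $\Psi$ is continuous, it is locally absolutely continuous, and Leibniz's rule applies at the stated points.

Inside each piece, $\partial_v\varphi=-2t(1-t)$. The limit $x_k$ moves at speed $\beta_i$, and (3) gives
$$\varphi(x_k-,v)-\varphi(x_k+,v)=\Delta_k\big(v-2y(x_k,v)\big).$$
At the lower limit, $\varphi(x_0+,v)=-(1-t)v$. These are the three terms of (5). □

Call a kink $x_k$ *critical* if $x_0<x_k<\bar a$ and $2y(x_k,v)<v$. Only critical kinks contribute positive terms to the sum in (5). Let $\Lambda(v)$ be the largest value of $\lambda$ at a critical kink, or zero if there is none. The next lemma is the main step. It shows that, on positive positions, expected profit is concave wherever it is increasing.

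**Lemma 8.** *Under $(\mathrm H_{\kappa_n})$, we have $\Psi'(v)\le\Lambda(v)\,\Psi(v)^-$ for almost every $v>0$.*

**Proof.** Fix $v>0$ at which (5) holds, and suppress it from the notation. If $S(x_0)=0$, all terms of (5) vanish. Otherwise, set
$$\mu=\mathbb E[t\mid a>x_0],\qquad \nu=\mathbb E[t^2\mid a>x_0]/\mu .$$
By (2) and Jensen's inequality, $\tau\le\mu\le\nu\le\frac12$.

Let $x$ be a critical kink. On $(x_0,x)$ we have $0<y<v/2$, so $\varphi<0$ there. Consequently,
$$\mathbb E[\varphi;\,a>x]\ge\Psi\ge-\Psi^-.$$
For $a>x$, formula (3) and $y(a)>y(x)>0$ give
$$\varphi\le(1-2\tau)\big(y(a)-y(x)\big)-(1-t)\big(v-2y(x)\big).$$
Since $t$ is nonincreasing, $\mathbb E[1-t;\,a>x]\ge(1-\mu)S(x)$. Since $\partial_xy\le t$, Fubini's theorem gives $\mathbb E[y(a)-y(x);\,a>x]\le\int_x^\infty tS$. Combining these four inequalities yields
$$(1-\mu)\big(v-2y(x)\big)S(x)\le(1-2\tau)\int_x^\infty tS+\Psi^-. \tag{6}$$

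On $(x,\infty)$, the step function $t$ is almost everywhere a nonnegative combination of indicators of intervals $(x,z)$ with $z\le\infty$. Hence (4) gives $\lambda(x)\int_x^\infty tS\le\kappa_n\mathbb E[t;\,a>x]$. Multiplying (6) by $\lambda(x)/(1-\mu)$, we find
$$\big(v-2y(x)\big)h(x)\le\frac{\kappa_n(1-2\tau)}{1-\mu}\,\mathbb E[t;\,a>x]+2\Lambda\Psi^-.$$

Now sum over the critical kinks with weights $\Delta_k$. We have $\sum_k\Delta_k\le\frac12$ and $\sum_{k:\,x_k<a}\Delta_k\le\frac12-t(a)$. Because $\beta_i\le1$, formula (5) gives
$$\begin{aligned}\Psi'&\le-2\,\mathbb E[t(1-t);\,a>x_0]+\frac{\kappa_n(1-2\tau)}{2(1-\mu)}\,\mathbb E[t(1-2t);\,a>x_0]+\Lambda\Psi^-\\&=2S(x_0)\mu(1-\nu)\left[\frac{(1-\tau)^2}{1-2\tau}\cdot\frac{1-2\nu}{(1-\mu)(1-\nu)}-1\right]+\Lambda\Psi^-.\end{aligned}$$
The bracket is nonpositive, because
$$\frac{1-2\nu}{(1-\mu)(1-\nu)}\le\frac{1-2\nu}{(1-\nu)^2}=1-\Big(\frac{\nu}{1-\nu}\Big)^2\le\frac{1-2\tau}{(1-\tau)^2}.\qquad\square$$

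**Theorem 9 (Existence of an NSE).** *Let $c\in\mathbb R^n$ and $d\in\mathbb R^n_+$ be deterministic. Suppose $a$ has a finite second moment and a density satisfying $(\mathrm H_{\kappa_n})$. Then every stationary point is an NSE of $\mathcal G_{For}$. In particular, $\mathcal G_{For}$ has an NSE.*

**Proof.** A stationary point $f$ exists by Lemma 4(c). Fix $i$. By Lemma 4(a), it suffices to show that $\Psi\le0$ on $[f_i,\infty)$ and $\Psi\ge0$ on $[0,f_i]$.

Suppose $\Psi(v_1)>0$ for some $v_1>f_i$. Let $v_0\ge f_i$ be the last zero of $\Psi$ before $v_1$. Lemma 8 gives $\Psi'\le0$ almost everywhere on $(v_0,v_1)$, a contradiction.

Next suppose $\Psi(v_1)<0$ for some $v_1\in[0,f_i)$. Let $v_0>0$ be the first zero of $\Psi$ after $v_1$. The firm is not idle at $v_1$, so it is not idle at $v_0$. Since $\varphi<0$ wherever $0<y\le v_0/2$, the equality $\Psi(v_0)=0$ forces $y(\bar x,v_0)>v_0/2$ for some $\bar x<\bar a$. For $v$ near $v_0$, all critical kinks therefore lie below $\bar x$. Taking $z=\infty$ in (4) shows that, for such $v$,
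$$\Lambda(v)\le L:=\kappa_n\Big/\int_{\bar x}^\infty S.$$
By Lemma 8, $e^{Lv}\Psi(v)$ is nonincreasing on an interval ending at $v_0$. It is negative to the left of $v_0$, so it cannot vanish at $v_0$. This is again a contradiction. □

## 4. A Sweep-Based Bisection Algorithm

In this section, $d=0$, the costs $c_1\le\dots\le c_n$ are deterministic, and $a$ has a density. No hazard-rate condition is imposed. We reduce stationarity to one monotone scalar equation.

### 4.1. The Sweep

Let $P$ be a concave piecewise affine function on $\mathbb R$ with right derivative $t\in[\tau,\frac12]$. It represents a candidate spot price as a function of the intercept. For $x<\bar a$, define
$$Z(x)=\mathbb E[t(a);\,a>x],\qquad Y(x)=\mathbb E[1-t(a);\,a>x],$$
$$F(x)=\frac{\mathbb E\big[(1-2t(a))(P(a)-P(x));\,a>x\big]}{Y(x)}\ge0.$$
Set $F=0$ on $[\bar a,\infty)$, and call $C=P+F$ the *cost curve* of $P$. The value $C(x)$ depends only on the restriction of $P$ to $[x,\infty)$.

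**Lemma 10.** *The cost curve is a continuous increasing bijection of $\mathbb R$. On $(-\infty,\bar a)$ it is locally absolutely continuous, and almost everywhere*
$$C'=\frac{tZ+(1-t)hF}{Y}. \tag{7}$$

**Proof.** The numerator and denominator of $F$ are locally absolutely continuous, with derivatives $-t(Y-Z)$ and $-(1-t)h$. This gives (7). Since $Z/Y\ge1/n$, we have $C'\ge\tau/n$. If $\bar a<\infty$, then $0\le F(x)\le P(\bar a)-P(x)$ for $x<\bar a$, so $C$ is continuous at $\bar a$. Beyond $\bar a$, its slope is at least $\tau$. □

Given $\theta\in\mathbb R$, the *sweep* starts from $P_n(x)=(x+\theta)/(n+1)$. For $m=n,\dots,1$, let $C_m$ be the cost curve of $P_m$, and let $b_m$ solve $C_m(b_m)=c_m$. If $m>1$, set
$$P_{m-1}(x)=P_m(x)-\frac{(b_m-x)^+}{m(m+1)}.$$
Inductively, $P_{m-1}$ has slope $1/m$ to the left of $b_m$ and agrees with $P_m$ to the right. Thus $C_{m-1}(b_m)=c_m\ge c_{m-1}$, and so $b_{m-1}\le b_m$.

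The final functions $P=P_1$ and $C=C_1$ satisfy $C(b_m)=c_m$ for all $m$. Define
$$f_m(\theta)=c_m-P(b_m),\qquad r(\theta)=P(b_1)-b_1.$$
Telescoping gives
$$P(b_m)=\frac{\theta}{n+1}+\frac{b_m}{m+1}-\sum_{k>m}\frac{b_k}{k(k+1)},\qquad r(\theta)=\frac{\theta}{n+1}-\sum_{k=1}^n\frac{b_k}{k(k+1)}. \tag{8}$$

**Lemma 11.** *A profile is stationary if and only if it equals $f(\theta)$ for some $\theta$ with $r(\theta)=0$.*

**Proof.** Take any profile $f$, and let $p(x)$ be the spot price at intercept $x$. Define the entry levels $b_i$ by $p(b_i)=s_i$, and let $b=\min_ib_i$. By (1), $p(b)=b$, and on $[b,\infty)$ the right derivative of $p$ is $1/(1+|\{i:b_i\le x\}|)$. Let $P$ agree with $p$ on this half-line and have slope $\frac12$ to its left.

Firm $i$ is idle exactly when $b_i\ge\bar a$. Otherwise, (3) gives $\Phi_i=Y(b_i)(F(b_i)-f_i)$. Hence $f$ is stationary if and only if $f_i=F(b_i)$ for all $i$, that is,
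$$C(b_i)=c_i,\qquad i=1,\dots,n. \tag{9}$$

If (9) holds, then $b_1\le\dots\le b_n$ by Lemma 10. Run the sweep with $\theta=\sum_is_i$. Downward induction shows that $P_m=P$ on $[b_m,\infty)$ and that the sweep returns these same entry levels. Thus $f=f(\theta)$ and $r(\theta)=0$.

Conversely, suppose $r(\theta)=0$, and take $P$ and $b_m$ from the sweep. For $x\ge b_1$,
$$P(x)+\sum_m\big(P(x)-P(b_m)\big)^+=x, \tag{10}$$
because the two sides agree at $b_1$ and both have slope one. So $P$ is the spot price under $f(\theta)$ on $[b_1,\infty)$, the $b_m$ are its entry levels, and (9) holds. □

### 4.2. Uniqueness and Convergence

**Lemma 12.** *Each $b_m$ is a continuous, strictly decreasing function of $\theta$.*

**Proof.** Suppose $b_{m+1},\dots,b_n$ are continuous in $\theta$. Since $a$ has a density, dominated convergence shows that $C_m(x)$ is continuous in $\theta$ for each $x$. As $C_m$ is strictly increasing in $x$, the root $b_m$ is continuous too. Downward induction gives continuity for all $m$.

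Now let $\tilde\theta>\theta$, mark the objects of the second sweep with tildes, and put $\delta=(\tilde\theta-\theta)/(n+1)$. It suffices to prove that $\tilde C>C$ everywhere. In both sweeps, the slope is the same function of the cost curve:
$$t(x)=T(C(x)),\qquad T(u)=\frac1{1+\max\{1,|\{m:c_m\le u\}|\}}.$$
Here $T$ is a nonincreasing, right-continuous step function.

For large $x$, we have $\tilde C-C=\tilde P-P=\delta$. If the claim fails, there is therefore a largest point $x^*$ with $\tilde C(x^*)=C(x^*)$. On $[x^*,\infty)$ we have $\tilde C\ge C$, so $\tilde t\le t$. It follows that, on this half-line,
$$\tilde P-P\ge\delta,\qquad \tilde Z\le Z,\qquad \tilde Y\ge Y.$$
In particular, $F(x^*)-\tilde F(x^*)\ge\delta$, which forces $x^*<\bar a$.

On a short interval to the right of $x^*$, continuity gives $\tilde F<F$, and right-continuity of $T$ gives $\tilde t=t$. By (7), $\tilde C'\le C'$ almost everywhere on that interval. Thus $\tilde C\le C$ there, contradicting the choice of $x^*$. □

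**Algorithm 1 (Sweep and bisection).**

1. Choose any $\theta_0$. Let $I_0$ be the closed interval with midpoint $\theta_0$ and radius $(n+1)|r(\theta_0)|$.
2. For $j=0,1,\dots$, run the sweep at the midpoint $\theta_j$ of $I_j$. Let $I_{j+1}$ be the closed left half of $I_j$ if $r(\theta_j)\ge0$, and the closed right half otherwise.

Each sweep solves $n$ monotone scalar equations. The next statement assumes that they are solved exactly.

**Theorem 13 (Uniqueness and Global Convergence).** *Suppose costs are deterministic and linear, and $a$ has a density and a finite second moment.*

(a) *There is exactly one stationary point $f^*$. Every NSE has almost surely the same price and outputs as $f^*$, and differs from it only in the positions of idle firms.*

(b) *For every $\theta_0$, Algorithm 1 gives $f(\theta_j)\to f^*$. If $\theta^*$ denotes the unique zero of $r$, then*
$$|\theta_j-\theta^*|\le2^{-j}(n+1)|r(\theta_0)|,\qquad \|f(\theta_j)-f^*\|_\infty\le n|r(\theta_j)|.$$

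(c) *Under $(\mathrm H_{\kappa_n})$, $f^*$ is an NSE. If also $\bar a=\infty$, it is the only NSE.*

**Proof.** For $\tilde\theta>\theta$, Lemma 12 and (8) give
$$r(\tilde\theta)-r(\theta)=\frac{\tilde\theta-\theta}{n+1}+\sum_k\frac{|\tilde b_k-b_k|}{k(k+1)}. \tag{11}$$
Thus $r$ is continuous and increases at rate at least $1/(n+1)$. It has a unique zero $\theta^*$, and $|\theta-\theta^*|\le(n+1)|r(\theta)|$ for all $\theta$. Lemmas 11 and 4(b) now give (a).

It also follows that every $I_j$ contains $\theta^*$, which gives the first bound in (b). By (8), the change in $P(b_m)$ between the two sweeps is
$$\frac{\tilde\theta-\theta}{n+1}+\sum_{k>m}\frac{|\tilde b_k-b_k|}{k(k+1)}-\frac{|\tilde b_m-b_m|}{m+1}.$$
Its absolute value is at most $m$ times the quantity in (11). This proves the second bound, and convergence follows from the continuity of $r$.

Part (c) follows from Theorem 9 and (a), since no firm is idle when $\bar a=\infty$. □

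## 5. Markets Without an Equilibrium

### 5.1. Sharpness of the Threshold

**Theorem 14 (Sharpness).** *For every $n\ge2$ and $\kappa>\kappa_n$, there are deterministic linear costs and a demand law with finite variance satisfying $(\mathrm H_\kappa)$ such that $\mathcal G_{For}$ has no local NSE.*

**Proof.** For $\eta>0$, let $a$ have hazard rate $0$ on $(-\infty,0)$, $\kappa$ on $[0,2\eta)$, and $1$ on $[2\eta,\infty)$. By Lemma 6(a), $(\mathrm H_\kappa)$ holds.

Put $b_1=-\eta$ and $b_2=\dots=b_n=\eta$. Let $P(-\eta)=-\eta$, and let $P$ have slope $\frac12$ to the left of $\eta$ and slope $\tau$ to the right. Define $c_i=C(b_i)$ and $f_i=F(b_i)$. Then (10) and (9) hold, so $f$ is stationary. Because $\bar a=\infty$, Lemma 4(b) and Theorem 13(a) show that $f$ is the only possible local NSE.

For firm 1 at $v=f_1$, we have $x_0=-\eta$, and $h$ vanishes near this point. There is a single kink, at $\eta$, where $y=\eta$ and $t$ drops by $\frac12-\tau$. By Lemma 7,
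$$\Psi'(f_1)=-2\,\mathbb E[t(1-t)]+(\tfrac12-\tau)(f_1-2\eta)\,\kappa e^{-\kappa\eta}.$$
As $\eta\downarrow0$, the density converges to $e^{-x}$ on $(0,\infty)$ and is dominated by $\kappa e^{-x}$. Hence $\mathbb E[t(1-t)]\to\tau(1-\tau)$ and $f_1\to\tau(1-2\tau)/(1-\tau)$. Therefore
$$\Psi'(f_1)\longrightarrow2\tau(1-\tau)\Big(\frac{\kappa}{\kappa_n}-1\Big)>0.$$
For small $\eta$, we thus have $\Psi(f_1)=0$ and $\Psi'(f_1)>0$. So $f_1$ is a strict local minimizer of firm 1's profit. □

A common shift of $a$ and the $c_i$ makes all costs in this example positive.

### 5.2. A Two-Scenario Market

The next example shows that the conjecture cannot simply be deleted from the finite-scenario existence statement of Shanbhag et al. (2011).

**Proposition 15.** *Let $n=2$, $d=0$, and $c_1=c_2=2$, and let $a$ equal $1$ or $12$ with equal probabilities. Then $\mathcal G_{For}$ has no NSE.*

**Proof.** Write $\alpha=a-2\in\{-1,10\}$. For $j\ne i$, (1) gives
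$$g_i=\Big(\min\Big\{\frac{\alpha+f_i}2,\ \frac{\alpha+2f_i-f_j}3\Big\}\Big)^+.$$
By (3), firm $i$'s marginal profit in a scenario is $(\alpha-4f_i-f_j)/9$ if both firms produce. It is $-f_i/2$ if firm $i$ produces alone, and zero if it does not produce. Suppose $f$ is an NSE, labeled so that $f_1\ge f_2$. There are three cases.

1. Suppose $f_1\le1$. At position zero, firm 2 would produce in the high scenario, so $f_2\ge0$ by Lemma 4(a). Both firms then produce in the high scenario. The right derivative of $2\pi_1$ in $f_1$ is at least $\frac59-\frac12>0$, a contradiction.

2. Suppose $f_1>1$ and $2f_2\ge1+f_1$. Then $f_2>1$. After a small decrease in $f_1$, both firms produce in both scenarios. The left derivative of $2\pi_1$ is $(9-8f_1-2f_2)/9<0$, a contradiction.

3. Suppose $f_1>1$ and $2f_2<1+f_1$. Near $f$, firm 1 produces alone in the low scenario. If $10+2f_2<f_1$, it also produces alone in the high scenario, and it gains by decreasing $f_1$. Otherwise, both firms produce in the high scenario after a small decrease in $f_1$ or a small increase in $f_2$. For these deviations to be unprofitable, we need $\frac{17}2f_1+f_2\le10\le f_1+4f_2$. This is impossible, because $f_1+4f_2\le4f_1+f_2$ and $f_1>0$. □

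## 6. Arbitrary Scenarios and Random Costs

We now allow any joint law of $(a,c,d)$. The following lemma bounds how far the realized profit can rise above its tangent.

**Lemma 16.** *Fix a realization and $f^{-i}$. Let $v,v'\ge0$, where $y(v)\ne0$ and $v$ is not a kink of $y$. Then*
$$\psi(v')-\psi(v)-(v'-v)\varphi(v)\le\varepsilon_n\big(\psi(v)-v\varphi(v)\big). \tag{12}$$

**Proof.** Suppose first that $y(v)<0$. Then $\psi(v)=\varphi(v)=0$. For $v'<v$ we have $y(v')<0$, and for $v'\ge v$ we have $y(v')<v'$. In both cases $\psi(v')\le0$, as required.

Now let $y=y(v)>0$, and put $\sigma=1-t(v)$ and $w=v-2y$. By (3),
$$D:=\psi(v)-v\varphi(v)=y^2+\sigma vw=(y-\sigma v)^2+\sigma(1-\sigma)v^2\ge0.$$

If $y(v')<0$, then $y(\cdot)$ has a zero $v''\in(v',v)$. In that case $y\le v-v''\le v$, so $\varphi(v)<0$. Replacing $v'$ by $v''$ can then only increase the left side of (12). We may therefore assume $y(v')\ge0$ and $\delta:=v'-v\ne0$.

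Write $y(v')=y+\rho\delta$. By Lemma 2, $\rho,\sigma\in[\frac12,\frac n{n+1}]$ and $(\rho-\sigma)\delta\le0$. Expanding shows that the left side of (12) equals
$$G=|\delta|\,|\rho-\sigma|\,w-\rho(1-\rho)\delta^2.$$
If $w\le0$, then $G\le0$. So assume $w>0$.

If $\delta>0$, then $\rho\le\sigma$, and maximizing the quadratic in $\delta$ gives
$$G\le\frac{w^2}4\cdot\frac{\sigma-\rho}{\rho}\cdot\frac{\sigma-\rho}{1-\rho}\le(\sigma-\tfrac12)^2w^2\le\frac{(\sigma-\frac12)^2}{\sigma}D\le\varepsilon_nD.$$
Here both ratios are decreasing in $\rho$, we have $D\ge\sigma w^2$, and $(\sigma-\frac12)^2/\sigma$ is largest at $\sigma=n/(n+1)$.

If $\delta<0$, put $u=\rho|\delta|$, so that $u\le y$. Since $v=w+2y$, the bounds on $\rho$ and $\sigma$ give
$$G\le\frac{n-1}{2n}uw-\frac{u^2}n,\qquad D\ge u^2+uw+\tfrac12w^2.$$
Consequently,
$$8n(n+1)(\varepsilon_nD-G)\ge\big((n+3)u-(n-1)w\big)^2+(n-1)^2u^2\ge0.\qquad\square$$

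**Theorem 17 (General Data).** *For any law of $(a,c,d)$ with $d\ge0$ and $\mathbb E(a^2+\|c\|^2)<\infty$, there is a profile $f\ge0$ such that*
$$\pi_i(v,f^{-i})\le(1+\varepsilon_n)\,\pi_i(f)\qquad\text{for all }i\text{ and all }v\in\mathbb R. \tag{13}$$
*An exact NSE exists in each of the following cases:*

(i) *$n=2$ and $a\ge\max(c_1,c_2)$ almost surely;*

(ii) *the data are deterministic.*

**Proof.** Suppose first that the data are diffuse, and let $f$ be stationary. Apply (12) at the position $f_i$, divide by $\gamma_i$, and take expectations. Both terms containing $\varphi$ vanish, because $\Phi_i(f)=0$. This proves (13) for $v\ge0$, and Lemma 4(a) covers $v<0$.

For general data, replace $a$ by $a+\eta U$, where $U$ is independent and uniform on $[0,1]$ and $0<\eta\le1$. By Lemma 4(c), the perturbed games have stationary points in a common box. Take a convergent subsequence as $\eta\downarrow0$. The payoffs are jointly continuous in $(\eta,f)$ by dominated convergence, so (13) passes to the limit.

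The limit is an exact NSE if the perturbed stationary points are. In case (ii), they are NSEs by Theorem 9, since $a+\eta U$ is uniform.

In case (i), the perturbed data still satisfy the hypothesis, so it suffices to show that $\psi$ is concave on $[0,\infty)$. The only kink of $y$ occurs where $q$ equals the rival's $s_j$. There, the proof of Lemma 2 gives $y=(a-c_i+v)/2$. If $y>0$ at this kink, (3) shows that $\varphi$ jumps by a positive multiple of $v-2y=c_i-a\le0$. Where $y$ crosses zero, $\varphi$ jumps from $0$ to $-(1-t)v\le0$. Elsewhere its slope is $0$ or $-2t(1-t)$. Thus $\varphi$ is nonincreasing on $[0,\infty)$. □

For two and three firms, $\varepsilon_n$ equals $1/24$ and $1/12$, respectively. Case (ii) with $d=0$ is the existence result of Su (2007). Proposition 15 shows that the inequality in case (i) cannot be omitted.

## 7. Contributions and Future Research

We have studied the uncapacitated two-node forward game without a conjectured forward price.

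1. With deterministic linear-quadratic costs and a demand density of finite variance, $(\mathrm H_\kappa)$ guarantees a global equilibrium in every $n$-firm market exactly when $\kappa\le4n^2/(n-1)^2$. The proof uses the fact that rivals' supply is convex in the price. Capacity and transmission limits destroy this property, so the congested networks of Shanbhag et al. (2011) are not covered.

2. With deterministic linear costs and a demand density, there is a single candidate outcome, and bisection computes it. Uniqueness with heterogeneous quadratic costs remains open.

3. With general random data, exact existence fails, but a global $(1+\varepsilon_n)$-approximate equilibrium always exists. We do not know the smallest constant that can replace $\varepsilon_n$.
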